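# Limits of Conic Bounds on the Softmax Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network verifiers pass convex bounds on the softmax function to conic solvers. This paper determines when the tightest bounds over a box of logits can be written for such a solver, using any finite number of linear, second-order, semidefinite, power and exponential cone constraints. The concave envelope of a softmax output has no such formulation on an open set of boxes, for every number of classes $K\ge3$. The convex hull of the whole softmax map has none on any box in which at least four logits vary. In these cases, formulations of any fixed size stay a positive distance from the optimum. The convex envelope of an output does have a formulation on almost every box, but it can require size $2^{K^{\Omega(1)}}$. No complexity assumption is used. The main tool is a multivariate curvature inequality that a conic bound must satisfy wherever it is exact.

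## 1 INTRODUCTION

A verifier for a classifier or a transformer must relax the softmax function, which is neither convex nor concave. Wei et al. (2023) enclose an output $p_1$ between a convex and a concave function on a box of logits, and solve the resulting programs with a conic solver. Their exponential-reciprocal (ER) and log-sum-exp (LSE) bounds improve on earlier linear ones. The room left for improvement is limited by the convex and concave envelopes $L^{\rm env}$ and $U^{\rm env}$:

$$L^{\rm lin}\le L^{\rm ER}\le L^{\rm env}\le p_1\le U^{\rm env}\le U^{\rm LSE}\le U^{\rm ER}\le U^{\rm lin}.\tag{1}$$

We ask whether bounds that a conic solver accepts can reach the envelopes. We allow any number of auxiliary variables, semidefinite constraints and exponential cones, with arbitrary real coefficients. Softmax is a rational function of exponentials, so one might expect these ingredients to suffice. They do not.

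Section 3 gives the curvature inequality behind the obstruction. Section 4 characterizes the boxes on which $U^{\rm env}$ has a formulation. It has none, for example, on any cube $[-\epsilon,\epsilon]^K$ with $K$ even. Section 5 characterizes the boxes on which $L^{\rm env}$ has a formulation and proves a superpolynomial lower bound on its size. Section 6 shows that the joint convex hull of inputs and outputs never has a formulation once four logits vary, and that four cannot be replaced by three. Section 7 turns non-existence into a positive approximation gap for every fixed size.

### 1.1 Related Work

Linear softmax relaxations appear in Shi et al. (2020), Bonaert et al. (2021) and Zhang et al. (2024). Rezazadeh and Gholami Davoodi (2026) optimize a linear function of the outputs exactly over a box, without retaining the dependence on the inputs. Ataei (2026) certifies attention using semidefinite and exponential cones together, which is the class studied here. His hardness results come from the query-key product, whereas ours concern softmax alone. Carrasco and Muñoz (2024) compute envelopes of S-shaped functions of an affine form, and Tawarmalani et al. (2013) use supermodularity to find envelopes on boxes.

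Several obstructions to conic formulations are known. Scheiderer (2018) found convex semialgebraic sets with no semidefinite formulation. Raikova (2026) shows that certain hulls of attention tables are not semialgebraic, which also excludes semidefinite formulations. Saunderson (2020) excludes products of small cones, exponential cones among them, for sufficiently neighborly sets. These results do not cover exponential cones combined with semidefinite blocks of unrestricted order.

Our proofs use the factorization method of Yannakakis (1991) and Gouveia et al. (2013), and Scheiderer's (2018, 2021) idea of studying certificates algebraically. Lemma A.3 is a version of the central step in Ax's (1971) functional Schanuel theorem; see also Rosenlicht (1976). Theorem 5 rests on Lee et al. (2015) and on a subset-sum encoding of the kind used by Pokutta and Van Vyve (2013). Theorem 7 combines rescaling, as in Briët et al. (2015), with a classification due to Hildebrand (2014).

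## 2 PRELIMINARIES

For $x\in\mathbb R^K$ with $K\ge2$, let

$$p_j(x)=\frac{e^{x_j}}{\sum_k e^{x_k}},\qquad p_J=\sum_{j\in J}p_j .$$

The input lies in a box $B=[l,u]$ with $l\le u$ and $l\ne u$. Taking $l_1=u_1=0$ gives the box of differences $x_j-x_1$ used by Wei et al. (2023).

The envelope $L^{\rm env}$ is the largest convex function below $p_1$ on $B$, and $U^{\rm env}$ is the smallest concave function above it. A *contact point* of an envelope is a point where it equals $p_1$. We use two standard facts. First, an envelope restricted to a face of $B$ is the envelope on that face. Second, a point $c$ in the relative interior of a face is a contact point exactly when the tangent plane $T_c$ of $p_1$ at $c$ bounds $p_1$ on that face.

### 2.1 Conic Formulations

Let $\mathbb S^m_+$ be the positive semidefinite cone, and let

$$\mathcal E=\operatorname{cl}\{(a,b,c):b>0,\ be^{a/b}\le c\}$$

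be the exponential cone. A set is *conic*, of *size* $m+n$, if it equals

$$\{P(z):A(z)\in\mathbb S^m_+\times\mathcal E^n\}\tag{2}$$

for real affine maps $P$ and $A$. A convex function is conic if its epigraph is, and a concave function is conic if its hypograph is. The bounds of Wei et al. (2023) are conic of size $O(K)$.

Linear and second-order constraints are special semidefinite constraints. Power cones are covered too: for $a,b\ge0$ and $0<\theta<1$, the condition $0\le r\le a^\theta b^{1-\theta}$ holds exactly when $(s,r,a),(t,r,b)\in\mathcal E$ for some $s,t$ with $\theta s+(1-\theta)t=0$.

Conic sets are closed under products, intersections, and affine images and preimages. The convex hull of finitely many bounded conic sets is conic, by homogenizing each formulation (Ben-Tal and Nemirovski, 2001). Our non-existence results therefore also hold for formulations with finitely many binary variables.

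### 2.2 Softmax on a Face

Let $\psi(t)=1/(1+e^t)$. This function is decreasing, strictly concave for $t\le0$ and strictly convex for $t\ge0$. It satisfies

$$\psi''(t)=|\psi'(t)|\tanh(t/2).\tag{3}$$

Let $\Phi$ be a face of $B$ whose set $J$ of varying coordinates is nonempty. On $\Phi$ we can write $p_1=\beta\,\psi(g_\Phi)$ with a constant $\beta>0$, as follows.

| case | $g_\Phi$ | $\beta$ | direction $h_\Phi$ |
|---|---|---|---|
| $1\notin J$ | $\log\frac{p_J}{1-p_J}$ | $\frac{p_1}{1-p_J}$ | $-\sum_{j\in J}e_j$ |
| $1\in J$ | $\log\frac{1-p_1}{p_1}$ | $1$ | $e_1$ |

In both cases $g_\Phi$ is a log-sum-exp of affine functions, so it is convex. With gradients taken in the varying coordinates,

$$g_\Phi(x+th_\Phi)=g_\Phi(x)-t,\qquad \|\nabla g_\Phi\|_1\le2.\tag{4}$$

## 3 A CURVATURE INEQUALITY FOR CONIC BOUNDS

Semidefinite constraints are algebraic, so a bound that reproduces the exponentials in softmax must obtain them from exponential cones. Each cone that it uses contributes curvature. Writing $e^x=(e^{x/N})^N$ reduces that contribution by a factor of $N$, but a finite formulation cannot reduce it to zero. The following theorem makes this precise in any dimension.

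**Theorem 1.** *Let $f(x)=R(e^{x_1},\dots,e^{x_d})$, where $R$ is a real rational function, and let $O\subseteq\mathbb R^d$ be an open set on which the denominator does not vanish. If a conic convex function agrees with $f$ on $O$, then there is $\kappa>0$ such that*

$$(\nabla f(x)\cdot h)^2\le\kappa\,\|\nabla f(x)\|_1\;h^\top\nabla^2f(x)\,h\qquad\forall x\in O,\ h\in\mathbb R^d.\tag{5}$$

The same $\kappa$ serves all of $O$. This lets us detect curvature that vanishes at the boundary of $O$. Proofs of all numbered results are in Appendix A.

## 4 UPPER BOUNDS

### 4.1 Exact Bounds from Roots of the Odds

We first give a construction, which the obstruction will match.

**Root.** Fix $\gamma<0$ and choose an even $N$ with $e^\gamma\le(N-1)/(N+1)$. Write $\psi(t)=\phi(e^{t/N})$, where $\phi(r)=1/(1+r^N)$. The choice $N=1$ would be the ER decomposition. For $r>0$, the second derivative of $\phi$ has the sign of $(N+1)r^N-(N-1)$. Hence $\phi$ is decreasing and concave on $[0,\rho]$, where $\rho=e^{\gamma/N}$.

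**Rational Function.** Numbers $v_0,\dots,v_{N+1}$ are the moments of a nonnegative measure on $[0,\rho]$ exactly when

$$(v_{i+j+1})_{i,j=0}^{N/2}\succeq0,\qquad(\rho v_{i+j}-v_{i+j+1})_{i,j=0}^{N/2}\succeq0$$

(Karlin and Studden, 1966, Ch. IV). Add the constraints

$$v_0+v_N=1,\qquad v_1+v_{N+1}=r,\qquad e^{t/N}\le r,\qquad y\le v_0.$$

Weighting the measure by $1/\phi$ gives a probability measure with mean $r$, under which $\phi$ has mean $v_0$. Thus $r\le\rho$, and Jensen's inequality gives $y\le\phi(r)\le\psi(t)$. A point mass at $e^{t/N}$ attains equality. The following set is therefore conic for every $\gamma<0$:

$$\{(t,y):t\le\gamma,\ y\le\psi(t)\}.\tag{6}$$

**Softmax.** Rescaling $y$ by $\beta$ and adding the conic constraint $g_\Phi(x)\le t$ shows that

$$\{(x,y):x\in\Phi,\ g_\Phi(x)\le\gamma,\ 0\le y\le p_1(x)\}\tag{7}$$

is conic for every $\gamma<0$.

### 4.2 When the Envelope Is Attainable

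Let $\gamma^*$ be the supremum of $g_\Phi(c)$ over all faces $\Phi$ of positive dimension and all contact points $c$ of $U^{\rm env}$ in the relative interior of $\Phi$. Put $\gamma^*=-\infty$ if there are no such points.

**Theorem 2.** *On every box, $\gamma^*\le0$. The envelope $U^{\rm env}$ is conic if and only if $\gamma^*<0$.*

In particular, $U^{\rm env}$ is conic if $p_1>1/2$ throughout $B$. Failure can be detected from just two vertices.

**Corollary 3.** *Let $\emptyset\ne M\subseteq J\subseteq\{2,\dots,K\}$, with $l_j<u_j$ for $j\in J$. Obtain $u'$ from $u$ by replacing $u_j$ with $l_j$ for $j\in M$. If*

$$p_M(u)\le\tfrac12\le p_J(u)\quad\text{and}\quad p_J(u')<\tfrac12,\tag{8}$$

*then $U^{\rm env}$ is not conic. This applies to:*

1. *every cube $[-\epsilon,\epsilon]^K$ with $K$ even;*
2. *a nonempty open set of boxes, for every $K\ge3$;*
3. *every box with all widths at least $w>0$ and $\max_jp_j(u)\le(1-e^{-w})/4$.*

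The synthetic experiment of Wei et al. (2023) uses cubes of width $2$. Case 3 covers every such cube whose center gives no class a probability above $0.21$. On these boxes there is no best conic upper bound. Each one exceeds $U^{\rm env}$ somewhere, and taking its minimum with a suitable affine bound improves it.

## 5 LOWER BOUNDS

The convex envelope is determined by the edges of the box, and the obstruction arises only in exceptional cases.

**Theorem 4.** *The envelope $L^{\rm env}$ fails to be conic if and only if some edge of $B$, in a coordinate direction $j$, has $p_j=1/2$ at the endpoint where $p_1$ is larger.*

The exceptional boxes have measure zero. On the other boxes a formulation exists, but it may have to be very large.

**Theorem 5.** *There are constants $c,C>0$ such that, for infinitely many $K$, there is a box with the following properties. The envelope $L^{\rm env}$ is piecewise linear, and every conic convex $L$ with $L^{\rm env}-2^{-CK}\le L\le p_1$ on the box has size at least $2^{cK^{1/14}}$.*

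Conic lower bounds therefore cannot approximate $L^{\rm env}$ uniformly within $\varepsilon$ on all boxes with size polynomial in $K$ and $\log(1/\varepsilon)$.

## 6 JOINT BOUNDS ON ALL OUTPUTS

Wei et al. (2023) couple their bounds on different outputs through the constraint $\sum_jp_j=1$. The strongest possible coupling is the hull

$$H=\operatorname{conv}\{(x,p(x)):x\in B\}.$$

**Theorem 6.** *If $l_j<u_j$ for at least four indices $j$, then $H$ is not conic. If $K=3$ and all three outputs are below $1/2$ throughout $B$, then $H$ is conic.*

The first statement holds whatever the position and widths of the box, so splitting it into smaller boxes does not help. Its proof finds a single weighted sum of two outputs whose convex envelope is not conic. The second statement applies to small cubes centered at the origin, so the threshold of four is sharp.

## 7 BOUNDS OF FIXED SIZE

A formulation of fixed size might conceivably approach an envelope as its coefficients diverge, without attaining it. The next theorem excludes this. As in Wei et al. (2023), the *mean gap* of a bound is its average distance from $p_1$ under the uniform distribution on $B$.

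**Theorem 7.** *If conic sets of bounded size converge in Hausdorff distance to a nonempty compact convex set, then that set is conic.*

*Consequently, for each box and each $s$ there is $\delta>0$ with the following properties.*

1. *If $U^{\rm env}$ is not conic, the mean gap of every conic upper bound of size at most $s$ exceeds that of $U^{\rm env}$ by at least $\delta$. The same holds for lower bounds and $L^{\rm env}$.*
2. *If $H$ is not conic, every conic set of size at most $s$ has Hausdorff distance at least $\delta$ from $H$.*

## 8 CONCLUSION

We have characterized when each envelope in (1) can be given to a conic solver, and shown that the joint hull never can once four logits vary. These results leave room for good approximations at moderate accuracy. Two quantitative questions remain open. Our proof gives no explicit value for $\delta$ in Theorem 7, and we have not tried to optimize the exponent $1/14$ in Theorem 5.

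## A PROOFS

### A.1 Three Lemmas

**Lemma A.1 (certificates).** *A nonempty conic set $C$ of size $s$ has a formulation (2) of size at most $2s+1$, with cone $\mathcal K$, such that:*

1. *$A(z^0)\in\operatorname{int}\mathcal K$ for some $z^0$;*
2. *for every affine $\ell$ that is nonnegative on $C$, some $\eta$ in the dual cone $\mathcal K^*$ satisfies $\ell(P(z))=\langle\eta,A(z)\rangle$ for all $z$.*

*Proof.* Take the smallest face of the original cone that contains every feasible $A(z)$. The feasible values meet its relative interior. This face is a product of faces. A face of $\mathbb S^m_+$ is isomorphic to a semidefinite cone, and a proper face of $\mathcal E$ is isomorphic to an orthant of dimension at most two.

Restrict $z$ to the affine space on which $A(z)$ lies in the span of this face. Append the orthant coordinates, and one constant entry $1$, as diagonal blocks of the semidefinite constraint. This proves part 1. Strong conic duality then gives the identity in part 2 for $\ell-\inf_C\ell$, and the entry $1$ absorbs the nonnegative constant $\inf_C\ell$. ∎

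**Lemma A.2 (rescaling).** *Let $\Xi\subset\mathbb R^3$ be finite, let $\Lambda\subset\mathbb R^3$ be bounded, and let $M>0$ satisfy $|\langle\eta,\xi\rangle|\le M$ on $\Lambda\times\Xi$. There is a basis in which every $\xi\in\Xi$ has coordinates in $[-1,1]$ and every $\eta\in\Lambda$ has dual coordinates in $[-M,M]$.*

*Proof.* Add three short independent vectors to $\Xi$, preserving the hypothesis. Choose a basis from $\Xi$ with the largest absolute determinant. Cramer's rule bounds the coordinates of each $\xi$. The dual coordinates of $\eta$ are its inner products with the basis vectors. ∎

For the third lemma, let $\Omega\subseteq\mathbb R^d$ be open and connected, and let $F$ be the fraction field of the real analytic functions on $\Omega$. A *derivation* is any $\mathbb R$-linear map $D:F\to F$ satisfying the product rule. It obeys the chain rule for rational functions, but it need not do so for the exponential. For analytic $w$, define the defect

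$$\omega_w(D)=\frac{D(e^w)}{e^w}-Dw.$$

**Lemma A.3 (after Ax).** *Let $w_1,\dots,w_q$ and $a_1,\dots,a_q$ be analytic on $\Omega$. Suppose $\sum_ia_i\omega_{w_i}(D)=0$ for every derivation $D$. Then for each fixed $t\in\Omega$, the function $\sum_ia_i(t)w_i$ is constant on $\Omega$.*

*Proof.* Let $V\subseteq F^q$ be the $F$-subspace of all $r$ such that $\sum_ir_i\omega_{w_i}(D)=0$ for every $D$. Let $\partial$ be a coordinate derivative. The commutator $[\partial,D]$ is a derivation, and direct expansion gives

$$\omega_w([\partial,D])=\partial(\omega_w(D))-D(\omega_w(\partial))=\partial(\omega_w(D)).$$

Differentiating the relation that defines $V$ now shows that $\partial V\subseteq V$.

Take a basis of $V$ in reduced row echelon form. A derivative of a basis vector lies in $V$ and vanishes at all pivots, so it is zero. The basis vectors are therefore real constants. The vector $a$ is a combination of them whose coefficients are entries of $a$. Hence the real vector $r=a(t)$ lies in $V$.

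Suppose that $v=\sum_ir_iw_i$ is nonconstant, and hence transcendental over $\mathbb R$. Put $y_i=e^{w_i}$ and $E=\mathbb R(v,y_1,\dots,y_q)$. Extend $v$ to a transcendence basis of $E$, and let $k$ be the field generated over $\mathbb R$ by the other basis elements. In characteristic zero, the derivation $d/dv$ of $k(v)$ extends to the finite extension $E$, and then to a derivation $D$ of $F$. Since $r\in V$,

$$\sum_ir_i\frac{Dy_i}{y_i}=Dv=1.$$

Take the field trace from $E$ to $k(v)$. The trace of a logarithmic derivative is the logarithmic derivative of the norm. Writing $n_i\in k(v)$ for the norm of $y_i$, we obtain

$$\sum_ir_i\frac{dn_i/dv}{n_i}=[E:k(v)].$$

Every logarithmic derivative of a rational function vanishes at $v=\infty$, whereas the right side is a positive integer. This is a contradiction. ∎

### A.2 Proof of Theorem 1

Let $L$ be the conic function, and represent its epigraph as in Lemma A.1.

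**Analytic choices.** Enlarge $O$ to the interior of the set where the denominator is nonzero and $L=f$. For $t\in O$, the affine function

$$\ell_t(x,y)=y-f(t)-\nabla f(t)\cdot(x-t)$$

is nonnegative on the epigraph. Choose a feasible $\hat z(t)$ with $P(\hat z(t))=(t,f(t))$. Choose also $\eta(t)\in\mathcal K^*$ with

$$\ell_t(P(z))=\langle\eta(t),A(z)\rangle\qquad\forall z.\tag{9}$$

Write $A(\hat z)=(X,\xi_1,\dots,\xi_n)$ and $\eta=(Y,\eta_1,\dots,\eta_n)$.

All these conditions are definable, with real parameters, in the ordered real field with exponentiation. This structure is o-minimal and so has definable choice (Wilkie, 1996). Moreover, the domain of a definable map splits into finitely many connected cells on which the map is analytic, compatibly with any finite family of definable sets (van den Dries and Miller, 1994).

We may thus assume that $\hat z$ and $\eta$ are analytic on finitely many connected open sets whose union is dense in $O$, and that each coordinate of each $\xi_i$ and $\eta_i$ has constant sign on each set. By finiteness and continuity, it suffices to prove (5) on one such set $\Omega$.

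**Complementarity.** Taking $z=\hat z(x)$ in (9) gives

$$f(x)-f(t)-\nabla f(t)\cdot(x-t)=\langle Y(t),X(x)\rangle+\sum_i\langle\eta_i(t),\xi_i(x)\rangle.\tag{10}$$

Each term on the right is nonnegative, so each vanishes at $x=t$.

Call block $i$ *active* if $\eta_i\ne0$ and the middle coordinate $b_i$ of $\xi_i$ is positive. In that case $\xi_i$ lies on the curved boundary of $\mathcal E$ and $\eta_i$ is normal to it. Thus

$$\xi_i=b_i(w_i,1,e^{w_i}),\qquad\eta_i=\lambda_i(-1,w_i-1,e^{-w_i}),$$

with $w_i$ and $\lambda_i>0$ analytic. Put $\mu_i=\lambda_ib_i$.

The corresponding term of (10) is $\lambda_i(t)b_i(x)(e^\sigma-1-\sigma)$, where $\sigma=w_i(x)-w_i(t)$. Its Hessian in $x$ at $x=t$ is $\mu_i\nabla w_i\nabla w_i^\top$. Every other term has a minimum there. Hence

$$\nabla^2f\succeq\sum_{i\text{ active}}\mu_i\nabla w_i\nabla w_i^\top.\tag{11}$$

**Applying a derivation.** Let $D$ be a derivation of $F$. The coefficients of $z_k$ on the two sides of (9) are equal as elements of $F$. Multiply them by $D\hat z_k$ and sum over $k$. Since $P$ and $A$ have real coefficients, this gives

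$$Df-\sum_j(\partial_jf)\,Dx_j=\operatorname{tr}(Y\,DX)+\sum_i\langle\eta_i,D\xi_i\rangle,\tag{12}$$

where $x_j\in F$ is the $j$th coordinate function. The chain rule for $R$ shows that the left side equals $\sum_j(\partial_jf)\,\omega_{x_j}(D)$. The right side has three kinds of terms.

- *The semidefinite term is zero.* Complementarity gives $XY=YX=0$. Apply $D$ to $XY=0$ and multiply on the left by $Y$ to get $Y(DX)Y=0$. Choose a matrix $G$ over $F$ with $YGY=Y$. Then $\operatorname{tr}(Y\,DX)=\operatorname{tr}(GY(DX)Y)=0$.
- *Inactive terms are zero.* This is clear if $\eta_i=0$. Otherwise $\xi_i=(a,0,c)$ with $a\le0\le c$, and $\eta_i=(a',b',c')$ with $a'\le0\le c'$. Complementarity gives $a'a=c'c=0$. Since $F$ is a field, $a'Da=c'Dc=0$.
- *An active term equals $\mu_i\omega_{w_i}(D)$.* This follows by substitution, since the coefficient of $Db_i$ is zero.

Lemma A.3 now applies to (12). Write $[w]$ for the class of a function modulo constants. For each fixed $t\in\Omega$, with $a=\nabla f(t)$, we obtain

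$$\sum_{i\text{ active}}\mu_i(t)[w_i]=[a\cdot x].$$

**Bounding the multipliers.** Consider the polyhedron

$$\Pi(a)=\Big\{\nu\ge0:\sum_{i\text{ active}}\nu_i[w_i]=[a\cdot x]\Big\}.$$

The classes $[w_i]$ in the support of a vertex are linearly independent, so each vertex is given by one of finitely many linear maps of $a$. Hence there is $\kappa$, independent of $a$, such that every vertex has $\|\nu\|_1\le\kappa\|a\|_1$.

The point $\mu(t)\in\Pi(a)$ is a convex combination $\nu$ of vertices plus a nonnegative recession vector. Thus $0\le\nu\le\mu(t)$, $\|\nu\|_1\le\kappa\|a\|_1$, and $\sum_i\nu_i\nabla w_i(t)=a$. By Cauchy–Schwarz and (11),

$$(a\cdot h)^2\le\|\nu\|_1\sum_i\nu_i(\nabla w_i(t)\cdot h)^2\le\kappa\|a\|_1\,h^\top\nabla^2f(t)h.\qquad∎$$

### A.3 Proof of Theorem 2

Theorem 1 needs an open set of contact points, which the next lemma supplies. We drop the subscript $\Phi$ from $g$ and $h$. Note that $p_1$ is concave on the convex set $\Phi\cap\{g\le0\}$, because $\psi$ is concave and decreasing on $(-\infty,0]$.

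**Lemma A.4.** *Suppose that $c\in\Phi$, $g(c)\le0$, and $T_c\ge p_1$ on $\Phi$. If $\varepsilon>0$ and $c'=c+\varepsilon h$ lies in the relative interior of $\Phi$, then a neighborhood of $c'$ in $\Phi$ consists of contact points of $U^{\rm env}$.*

*Proof.* Put $\gamma=g(c)$. By (4), $g$ has the same tangent plane $\lambda$ at $c$ and $c'$. If $\tau_s$ denotes the tangent line to $\psi$ at $s$, then

$$T_c=\beta\,\tau_\gamma(\lambda),\qquad T_{c'}=\beta\,\tau_{\gamma-\varepsilon}(\lambda).$$

Strict concavity gives $\tau_{\gamma-\varepsilon}>\tau_\gamma$ on $[\gamma,\infty)$. On $(-\infty,\gamma]$ we have $\tau_{\gamma-\varepsilon}>\psi(\gamma)\ge\psi(0)$. Whichever range $\lambda(x)$ lies in, it follows that $T_{c'}(x)>p_1(x)$ on the compact set $\Phi\cap\{g\ge0\}$.

This strict inequality persists for tangent planes at points near $c'$. Those points have $g<0$, so by concavity their tangent planes also bound $p_1$ on $\Phi\cap\{g\le0\}$. ∎

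At a contact point in the relative interior of $\Phi$, the second derivative of $p_1$ along $h$ is nonpositive. By (3), $g\le0$ there. Hence $\gamma^*\le0$.

**Necessity.** Suppose that $U^{\rm env}$ is conic. Apply Theorem 1 on $\Phi$, with $f=-p_1$ and $O$ the interior of the contact set relative to the affine hull of $\Phi$. By (3) and (4),

$$|\nabla f\cdot h|=\beta|\psi'(g)|,\qquad\|\nabla f\|_1\le2\beta|\psi'(g)|,\qquad h^\top\nabla^2f\,h=\beta|\psi'(g)|\tanh(-g/2).$$

So $\tanh(-g/2)\ge1/(2\kappa)$ on $O$. By Lemma A.4, every contact point in the relative interior of $\Phi$ lies in the closure of $O$. There are finitely many faces, so $\gamma^*<0$.

**Sufficiency.** Suppose that $\gamma^*\le\gamma<0$. The compact set

$$C=\{(x,y):x\in B,\ 0\le y\le U^{\rm env}(x)\}$$

is the convex hull of $\{(x,y):x\in B,\ 0\le y\le p_1(x)\}$. Each extreme point of $C$ either lies over a vertex of $B$ or equals $(c,p_1(c))$ for a contact point $c$. Thus $C$ is the convex hull of the sets (7) and the vertical segments of $C$ over the vertices. These are finitely many bounded conic sets, so $C$ is conic. Adding a downward ray gives the hypograph. ∎

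### A.4 Proof of Corollary 3

Let $\Phi$ be the face through $u$ with varying coordinates $J$. By (8), the segment from $u$ to $u'$ contains a point $c\ne u'$ with $p_J(c)=1/2$, that is, $g(c)=0$. We show that $T_c\ge p_1$ on $\Phi$.

Fix $x\in\Phi$, and let $x\wedge c$ and $x\vee c$ be the coordinatewise minimum and maximum. For distinct $i,j\ge2$ we have $\partial_i\partial_jp_1=2p_1p_ip_j>0$. So $p_1$ is supermodular on $\Phi$:

$$p_1(x)+p_1(c)\le p_1(x\wedge c)+p_1(x\vee c).$$

The point $x\wedge c$ lies in the concavity region $\{g\le0\}$, so $p_1(x\wedge c)\le T_c(x\wedge c)$.

Both $c$ and $x\vee c$ lie in the face through $u$ with varying coordinates $M$. On that face $p_M\le p_M(u)\le1/2$, so $p_1$ is concave there and $p_1(x\vee c)\le T_c(x\vee c)$.

Since $T_c$ is affine, these three inequalities give $p_1(x)\le T_c(x)$. Also $c_j>l_j$ for all $j\in J$, so $c+\varepsilon h$ lies in the relative interior of $\Phi$ for small $\varepsilon>0$. By Lemma A.4 it is a contact point, and it has $g=-\varepsilon$. Hence $\gamma^*=0$, and Theorem 2 applies.

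It remains to check the three cases.

1. Take $J=M$ of size $K/2$.
2. Take a box with all widths $2$ and $p_2(u)=p_3(u)=0.3$. With $J=\{2,3\}$ and $M=\{3\}$, all inequalities in (8) are strict, since $0.3+0.3e^{-2}<0.4$. They persist for nearby boxes.
3. Evaluate all probabilities at $u$. Take an inclusion-minimal $J\subseteq\{2,\dots,K\}$ with $p_J\ge1/2$. Pick $k\in J$ and put $M=J\setminus\{k\}$. Then $M\ne\emptyset$ and $p_M<1/2$, so $2p_k+(1+e^{-w})p_M<1$. This says that $p_k+e^{-w}p_M<1-p_J$, which implies $p_J(u')<1/2$. ∎

### A.5 Proof of Theorem 4

Let $C=\operatorname{conv}\{(x,y):x\in B,\ p_1(x)\le y\le1\}$. The envelope $L^{\rm env}$ is conic exactly when $C$ is.

Suppose that $x$ lies in the relative interior of a face of dimension at least two. Choose a nonzero direction $v$ in that face with $\nabla g(x)\cdot v=0$. Convexity gives $g(x\pm\varepsilon v)\ge g(x)$, so $p_1(x\pm\varepsilon v)\le p_1(x)$ for small $\varepsilon$. Hence no extreme point of $C$ lies over $x$. It follows that $C$ is conic exactly when its part over each edge is conic.

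On an edge in direction $j$, the function $t=g$ is an affine coordinate with some range $[t_0,t_1]$, and $p_1=\beta\psi(t)$. The condition in the theorem says that $t_0=0$.

If $t_0=0$, the envelope on the edge is $\beta\psi$ itself. Were it conic, Theorem 1 and (3) would give $1\le\kappa\tanh(t/2)$ on $(0,t_1)$, which is false.

Now let $t_0\ne0$. Interior contact points have $\psi''(t)\ge0$, so they satisfy $t\ge0$. They are also bounded away from zero. This is clear if $t_0>0$. If $t_0<0$, the tangent to $\psi$ at zero lies strictly above $\psi$ at $t_0$, and so do the tangents at nearby points.

Choose $\delta>0$ with $\delta\ge t_0$ such that all interior contact points have $t\ge\delta$. The part of $C$ over the edge is the convex hull of its two end segments and the possibly empty set

$$\{(t,y):\delta\le t\le t_1,\ \beta\psi(t)\le y\le1\}.$$

This set is conic by (6) and the identity $\psi(t)=1-\psi(-t)$. ∎

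### A.6 Proof of Theorem 5

**A matrix of large semidefinite rank.** The *semidefinite rank* of a nonnegative matrix is the least $m$ for which its entries can be written as $\langle Y_I,X_z\rangle$ with $Y_I,X_z\in\mathbb S_+^m$. It is subadditive. A *degree-$d$ pseudo-density* is a function $\rho$ on $\{0,1\}^k$ with $\mathbb E\rho=1$ and $\mathbb E[\rho q^2]\ge0$ for all polynomials $q$ of degree at most $d/2$. Expectations here are uniform.

We use two results from the full version of Lee et al. (2015).

- *Their Theorem 3.8.* Let $f:\{0,1\}^k\to[0,1]$ satisfy $\mathbb E[\rho f]<-\varepsilon$ for a degree-$d$ pseudo-density $\rho$ and some $\varepsilon\in(0,1]$. For $N\ge2k$, index the matrix $f(z_I)$ by $k$-subsets $I\subseteq\{1,\dots,N\}$ and $z\in\{0,1\}^N$. For an absolute constant $c_0>0$, its semidefinite rank is at least
$$\left(\frac{c_0\varepsilon N}{dk^2\|\rho\|_\infty\log N}\right)^{d/4}\left(\frac{\varepsilon}{\|\rho\|_\infty}\right)^{3/2}\sqrt{\mathbb Ef}.$$
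- *Their Theorem 5.3, based on work of Grigoriev.* For odd $k$, there is a degree-$k$ pseudo-density with $\|\rho\|_\infty\le k^{3/2}$ and $\mathbb E[\rho\,(\sum_iz_i-k/2)^2]=0$.

Take $N=k^7$, $\varepsilon=1/(9k^2)$ and $f=k^{-2}\big((\sum_iz_i-k/2)^2-1/8\big)$. For large odd $k$, it follows that

$$M(I,z)=\Big(\sum_{i\in I}z_i-\frac k2\Big)^2-\frac18\quad\text{has semidefinite rank at least }2^k.\tag{13}$$

**The box.** Introduce $N^2$ binary variables $\zeta=(z_i,a_{ij},b_{ij})$, where $i<j$, and the equations

$$z_i+z_j+2a_{ij}+b_{ij}=3.$$

Each $z\in\{0,1\}^N$ extends to exactly one solution, and that solution has $a_{ij}=1-z_iz_j$. Each left side lies in $\{0,\dots,5\}$. Weighting the equations by successive powers of $6$ therefore gives one equivalent equation $w\cdot\zeta=W$, with positive integer weights at most $2^{O(N^2)}$.

Let $K=N^2+1=k^{14}+1$, index the variables by $2,\dots,K$, and put $\bar w=\max_jw_j$. Define the box by $l_1=u_1=0$, $e^{l_j}=\bar w$ and $e^{u_j}=\bar w+w_j$. Identify it affinely with the unit cube through $\zeta_j=(x_j-l_j)/(u_j-l_j)$.

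On this box $p_j<2/K<1/2$ for $j\ge2$, so $p_1$ is concave in each varying coordinate. An affine function therefore lies below $p_1$ as soon as it does so at the vertices. In particular, $L^{\rm env}$ is piecewise linear.

**Valid inequalities.** At a vertex, $p_1=1/S$ with $S=1+(K-1)\bar w+w\cdot\zeta$. Let $S_*$ be the value of $S$ when $w\cdot\zeta=W$, and let $\bar S=2^{O(K)}$ be the maximum of $S$. Define the affine functions

$$\tau=\frac2{S_*}-\frac S{S_*^2},\qquad q_I=(1-k)\sum_{i\in I}z_i+2\sum_{i<j\in I}(1-a_{ij})+\frac{k^2-1}4.$$

At a vertex, $p_1-\tau=(S-S_*)^2/(SS_*^2)$. At a solution vertex this is zero, and $q_I=M(I,z)-1/8\ge0$ because $k$ is odd. At every other vertex it is at least $\bar S^{-3}$, and $q_I\ge-k^2$.

With $\lambda=k^2\bar S^3$, it follows that $\lambda(L^{\rm env}-\tau)+q_I\ge0$ on $B$. Choose $C$ so that $2^{-CK}\le1/(16\lambda)$. Then

$$\lambda(y-\tau)+q_I+\tfrac1{16}$$

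is nonnegative on the epigraph of $L$ over $B$. That epigraph contains $(x,p_1(x))$ for every solution vertex, where the displayed function equals $M(I,z)-1/16$.

**Removing the exponential cones.** Suppose that $L$ has size $s$. Apply Lemma A.1 to its epigraph over $B$, obtaining size $s'=O(s+K)$. This writes the matrix $M-1/16$ as a matrix of semidefinite rank at most $s'$, plus at most $s'$ matrices of the form $\langle\eta_I,\xi_z\rangle$. The latter have vectors in $\mathbb R^3$ and entries in $[0,k^2]$.

Consider one of the latter matrices. By Lemma A.2, assume that $\|\xi_z\|_\infty\le1$ and $\|\eta_I\|_\infty\le k^2$. Put $\delta=1/(16s')$, and take the grid of mesh $\delta/(3k^2)$ in $[-1,1]^3$. Write $\xi_z=\sum_v\theta_v(z)v$ as a convex combination of the corners of its grid cell. Each such corner satisfies $\langle\eta_I,v\rangle+\delta\ge0$, so

$$\langle\eta_I,\xi_z\rangle+\delta=\sum_v\max\{\langle\eta_I,v\rangle+\delta,\,0\}\;\theta_v(z).$$

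This is a sum of $O((s'k^2)^3)$ nonnegative matrices of rank at most one. The added constants $\delta$ total at most $1/16$, and any remainder is a nonnegative constant matrix. Hence $M$ has semidefinite rank $O(s'^4k^6)$. Comparison with (13) gives $s\ge2^{\Omega(k)}$. ∎

### A.7 Proof of Theorem 6

For $f=\sum_ic_ip_i$, differentiation gives

$$a_i:=\partial_if=p_i(c_i-f),\qquad\nabla^2f=\operatorname{diag}(a)-ap^\top-pa^\top.\tag{14}$$

**Four varying logits.** Among them, choose $J=\{j,k\}$ with $p_J(u)\le1/2$. Let $\Phi$ be the face through $u$ with varying coordinates $J$, and put $p_0=1-p_J$. Take $c_j=1$ and $c_k=c\ge1$, with all other coefficients zero. Where $f<1$, define

$$\Delta=\sum_{i\in J}\frac{p_i}{p_0}\cdot\frac f{c_i-f}.$$

For $c=1$ we have $\Delta(u)=(p_J/p_0)^2\le1$. As $c$ increases to the value at which $f(u)=1$, we have $\Delta(u)\to\infty$. Fix $c$ such that $\Delta(u)=1$ and $f(u)<1$.

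On $\Phi$, the ratio $p_i/p_0$ is a constant multiple of $e^{x_i}$ for $i\in J$. The condition $f<1$ is equivalent to $(c-1)p_k/p_0<1$, so it holds throughout $\Phi$. Thus $a_j,a_k>0$, and both $f$ and $\Delta$ increase in each varying coordinate. In particular, $\Delta\le1$ on $\Phi$.

For $h$ supported on $J$, put $\bar h=\sum_{i\in J}p_ih_i$. Since $\sum_{i\in J}a_i=p_0f$, equation (14) gives

$$h^\top\nabla^2f\,h=\sum_{i\in J}a_i(h_i-\bar h)^2-p_0f\,\bar h^2.\tag{15}$$

We also have $\sum_{i\in J}p_i(h_i-\bar h)=p_0\bar h$ and $\sum_{i\in J}p_i^2/a_i=\Delta p_0/f$. By Cauchy–Schwarz,

$$p_0f\,\bar h^2\le\Delta\sum_{i\in J}a_i(h_i-\bar h)^2.$$

Hence $f$ is convex on $\Phi$.

At $u$, take $h_i=1/(c_i-f)+1/f$ for $i\in J$. Using $\Delta(u)=1$, we find that $\bar h=1/f$ and that both terms on the right of (15) equal $p_0/f$. So $h^\top\nabla^2f(u)h=0$, whereas $\nabla f(u)\cdot h>0$. Thus no $\kappa$ satisfies (5) on the relative interior of $\Phi$, and $f|_\Phi$ is not conic.

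Because $\Phi$ is a face and $f|_\Phi$ is convex, its epigraph equals

$$\Big\{(x,y):x\in\Phi,\ \exists q\text{ with }(x,q)\in H,\ y\ge\sum_ic_iq_i\Big\}.$$

This set would be conic if $H$ were. Therefore $H$ is not conic.

**Three logits.** An exposed point $(x,p(x))$ of $H$ comes from the unique minimizer over $B$ of some $f=\sum_ic_ip_i$ plus a linear function of $x$. Suppose that $x$ lies on no edge. Then $\nabla^2f(x)$ is positive semidefinite on a coordinate plane. It annihilates $(1,1,1)$, so it is positive semidefinite on $\mathbb R^3$.

Its diagonal entries are $a_i(1-2p_i)$, so every $a_i\ge0$. The $a_i$ sum to zero and therefore all vanish. By (14) the $c_i$ are equal, so $f$ is constant. But the unique minimizer of a linear function on $B$ is a vertex, a contradiction.

A compact convex set is the closed convex hull of its exposed points. Hence $H$ is the convex hull of the arcs over the edges. On an edge in direction $j$, the point $(x,p)$ is an affine function of $(t,\psi(t))$, where $t=\log(p_j/(1-p_j))$ ranges over a compact interval of negative numbers. The hull of this planar arc is a set (6) cut by linear inequalities, so it is conic. Therefore $H$ is conic. ∎

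### A.8 Proof of Theorem 7

Let $C_k\to C$, with formulations as in Lemma A.1. Passing to a subsequence, assume that they all use the same cone $\mathbb S^m_+\times\mathcal E^n$ and that all $C_k$ have diameter at most $M>0$.

**Bounded factorizations.** Choose a finite set $\mathcal P_k$ of feasible pairs $(v,\xi)=(P(z),A(z))$ whose first components form a $1/k$-net of $C_k$. Include a strictly feasible pair. For each unit vector $a$, take the affine function

$$\ell(v)=\sup_{v'\in C_k}a\cdot v'-a\cdot v$$

and a certificate $\eta$ for it. Let $\mathcal D_k$ be the set of these pairs $(\ell,\eta)$. Then

$$\ell(v)=\langle\eta,\xi\rangle\qquad\text{for all }(v,\xi)\in\mathcal P_k,\ (\ell,\eta)\in\mathcal D_k,\tag{16}$$

and each block contributes a number in $[0,M]$. Strict feasibility makes $\mathcal D_k$ bounded for each $k$. We now rescale to make the bounds uniform in $k$.

In the semidefinite block, maximize the determinant over the convex hull of the matrices $X$ occurring in $\mathcal P_k$. Apply a congruence that makes the maximizer the identity, and apply the dual transformation to the certificates $Y$. First-order optimality gives $\operatorname{tr}X\le m$. Also $\operatorname{tr}Y=\langle Y,I\rangle\le M$.

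In the $i$th exponential block, use the basis from Lemma A.2. This replaces $\mathcal E$ by an invertible linear image $Q_{k,i}$. All factors are now uniformly bounded, and (16) still holds.

**Passing to the limit.** Along a subsequence, $\mathcal P_k$ and the closure of $\mathcal D_k$ converge in Hausdorff distance to sets $\mathcal P$ and $\mathcal D$. Along a further subsequence, each $Q_{k,i}$ converges, in the Painlevé–Kuratowski sense, to a closed convex cone $Q_i$.

Put $\mathcal K=\mathbb S^m_+\times\prod_iQ_i$. The limiting factors $\xi$ lie in $\mathcal K$, the limiting certificates lie in $\mathcal K^*$, and (16) holds on $\mathcal P\times\mathcal D$. The first components of $\mathcal P$ form $C$. The first components of $\mathcal D$ are all the normalized supporting inequalities of $C$. Hence

$$C=\{v:\exists\xi\in\mathcal K\text{ with }\ell(v)=\langle\eta,\xi\rangle\text{ for all }(\ell,\eta)\in\mathcal D\}.$$

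These equations define an affine subspace, so it remains to show that each $Q=Q_i$ is conic.

**The limiting cones.** If $Q\subseteq\mathbb R^3$ has empty interior or contains a line, then it is polyhedral. Assume that neither holds.

The cone $\mathcal E$ is invariant under the maps $(a,b,c)\mapsto(a+tb,b,e^tc)$ and under positive scaling. So each $Q_{k,i}$ is invariant under a group $e^{tG_k}$ with $\operatorname{tr}G_k=0$ and $\|G_k\|=1$. A subsequential limit $G$ is traceless and nonzero, and $e^{tG}Q=Q$ for all $t$. Together with scaling, this shows that the automorphism group of $Q$ has dimension at least two.

Hildebrand (2014, Theorem 3.2) proves that every such cone is linearly isomorphic to $\mathcal E$, to $\mathbb R_+^3$, or to

$$\{(a,b,c):a,b\ge0,\ -\alpha a^\theta b^{1-\theta}\le c\le a^\theta b^{1-\theta}\},$$

where $0<\theta<1$, $0\le\alpha\le1$, and the lower bound on $c$ may be omitted. Cones of the last kind are conic: introduce $r$ with $0\le r\le a^\theta b^{1-\theta}$ and use $r$ in place of $a^\theta b^{1-\theta}$ in the bounds on $c$. Thus $C$ is conic. This proves the first assertion, and part 2 follows from it.

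**Mean gaps.** Suppose that conic upper bounds $U_k$ of size at most $s$ have mean gaps converging to that of $U^{\rm env}$. Put

$$C_k=\{(x,y):x\in B,\ 0\le y\le U_k(x)\},$$

and define $C$ in the same way from $U^{\rm env}$. The sets $C_k$ have bounded size and contain $C$. Moreover, $\operatorname{vol}(C_k\setminus C)\to0$, with volume taken in the affine hull of $C$.

Fix a ball in $C$ with center $o$ and radius $r$, and fix $\varepsilon>0$. If $C_k$ reaches distance $\varepsilon$ from $C$, then it contains a point $v$ at exactly that distance. By convexity, it contains the ball with center $v+\theta(o-v)$ and radius $\theta r$ for every $\theta\in(0,1)$. For a small $\theta$ depending only on $C$, $r$ and $\varepsilon$, this ball is disjoint from $C$. Its volume is fixed, so this happens for only finitely many $k$.

Hence $C_k\to C$ in Hausdorff distance, and $U^{\rm env}$ is conic. This proves part 1 for upper bounds. For lower bounds, apply the same argument to the sets $\{(x,y):x\in B,\ L_k(x)\le y\le1\}$. ∎
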